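# Global Stability of Adversarial Training Against Label Poisoning

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training against poisoned labels couples a learner to an attacker whose response jumps as the model changes. For FLORAL, the kernel SVM defense of Bal, Cevher and Muehlebach, the existing stability theorem is local. Its proof needs an equilibrium without ties, a deterministic attacker and a diagonally dominant Gram matrix. In this paper, we prove a global theorem for the unmodified algorithm without these assumptions. It covers RBF kernels on data in general position, almost every bandwidth and step size $\eta<2/\|K\|$, and every initialization. Against the deterministic attacker, the iterates converge exponentially to one of finitely many periodic orbits. Against the randomized attacker, their laws converge exponentially up to a period, and the averaged model converges to one of finitely many limits. Periodic orbits cannot be replaced by equilibria: periods can be exponential in the sample size, and deciding whether the iterates converge is PSPACE-hard.

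## 1 Introduction

A few well-chosen label flips can seriously damage a support vector machine (Xiao et al., 2015). The FLORAL defense of Bal et al. (2025) rehearses such attacks during training. In each round, an attacker flips $k$ labels chosen at random among the $B$ points with the largest dual variables. The learner answers with one projected gradient step.

Theorem 3.1 of Bal et al. (2025) states that an equilibrium of this game is locally asymptotically stable for small step sizes. Its proof treats the deterministic case $B=k$ and assumes an equilibrium without ties. It also uses the inequality
$$\max_i\Big(|1-\eta K_{ii}|+\eta\sum_{j\ne i}|K_{ij}|\Big)<1,$$
which forces the Gram matrix $K$ to be strictly diagonally dominant. The global variant in their Appendix A.4 additionally requires a large gap between the ranked dual variables.

In this paper, we describe the long-run behavior from every initialization, including for the randomized attacker used in practice. The main obstacle is that the projection creates exact ties, where the attacker's response is discontinuous. These ties can persist for all hyperparameter values, so a perturbation cannot move the attractor away from the discontinuities.

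**Contributions.**

- We prove global stability of FLORAL for all budgets $k\le B$ and almost all hyperparameters, without assuming that an equilibrium exists (Theorem 3.1).
- We classify the degeneracies that persist across hyperparameters (Lemma 1). This allows us to treat attractors that lie on the discontinuity set.
- In the original tie-free setting, we give a necessary and sufficient condition for asymptotic stability, for every kernel, with an explicit radius and rate (Proposition 1).
- We show that FLORAL can simulate space-bounded computation, which gives exponential periods and PSPACE-hardness (Theorem 3.2).

## 2 Problem Statement and Background

Fix points $x_1,\dots,x_n$ with labels $y\in\{\pm1\}^n$, a Gram matrix $K\succeq0$, a constant $C>0$ and budgets $1\le k\le B\le n$. Vector norms are Euclidean and matrix norms are spectral. For $s\in\{\pm1\}^n$, put
$$Y_s=\operatorname{diag}(s),\qquad X=[0,C]^n,\qquad S(s)=\{\lambda\in X:s^\top\lambda=0\}.$$
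The SVM dual with labels $s$ minimizes $\frac12\lambda^\top Y_sKY_s\lambda-\mathbf 1^\top\lambda$ over $S(s)$. With $E=I-\eta K$, its gradient step is $Z_s(\lambda)=Y_sEY_s\lambda+\eta\mathbf 1$. A *run* of FLORAL starts at $\lambda_0\in X$ and follows
$$s_t=\operatorname{LFlip}(\lambda_{t-1},\omega_t),\qquad z_t=Z_{s_t}(\lambda_{t-1}),\qquad \lambda_t=\operatorname{Prox}_{S(s_t)}(z_t).\tag{1}$$

Here Prox is the Euclidean projection. LFlip selects the $B$ largest entries, breaking ties by index or uniformly at random, and flips in $y$ a uniformly random $k$-subset of them. The seeds $\omega=(\omega_t)$ are i.i.d. on a finite set. The attack depends on $\lambda$ only through its *ordering*, meaning the signs of the differences $\lambda_i-\lambda_j$.

The attacker is *deterministic* if $B=k$ and ties are broken by index. An *equilibrium* is then a fixed point of (1), which is the Stackelberg equilibrium of Bal et al. (2025).

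Write $\rho=\|E\|$. Projections are nonexpansive, so each map $G_s=\operatorname{Prox}_{S(s)}\circ Z_s$ is $\rho$-Lipschitz.

**Parameter families.** The data are in *general position* if the numbers $d_{ij}=\|x_i-x_j\|^2$, $i<j$, are positive and none is a sum of one or more of the others, with repetitions allowed. Almost every data set, in any dimension, has this property. Indeed, each of the countably many forbidden relations is a nontrivial polynomial equation, since only $d_{ij}$ contains the term $x_i^\top x_j$.

We consider two families with parameter $p\in U$.

- **(R)** The data are fixed and in general position, $K_{ij}=e^{-\gamma d_{ij}}$, and $U=\{(\gamma,\eta):\gamma>0,\ 0<\eta<2/\|K\|\}$.
- **(G)** The step size $\eta>0$ is fixed, and $U=\{K:0\prec K\prec(2/\eta)I\}$.

RBF Gram matrices of distinct points are positive definite. Hence in both families $U$ is open and connected, and $\rho<1$ on $U$.

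## 3 The Global Approach

**Tests and records.** For a nonempty face $F$ of $S(s)$, let $\pi_F$ be the orthogonal projection onto its affine hull $\operatorname{aff}F$. The point $\operatorname{Prox}_{S(s)}(z)$ lies in the relative interior of $F$ exactly when $\pi_F(z)$ does and
$$\langle z-\pi_F(z),v-v'\rangle\le0\quad\text{for all vertices $v$ of $S(s)$ and $v'$ of $F$}.$$
In that case it equals $\pi_F(z)$. We call *tests* the nonconstant functions among
$$\pi_F(z)_i,\qquad \pi_F(z)_i-C,\qquad \pi_F(z)_i-\pi_F(z)_j,\qquad \langle z-\pi_F(z),v-v'\rangle,$$
taken over all $s,F,i,j,v,v'$. They form a finite set of affine functions that does not depend on $p$.

The *record* $r_t$ consists of $s_t$ and the signs, in $\{-,0,+\}$, of all tests at $z_t$. It determines the ordering of $\lambda_t$ and the face $F_t$ whose relative interior contains $\lambda_t$. Together with $\omega_{t+1}$, it therefore determines $s_{t+1}$. Ties created by clipping correspond to constant functions, so they are not tests.

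**Margins.** A test $h$ is *forced after $F$* if $h(Z_s(\lambda))=0$ for all $s$, all $\lambda\in\operatorname{aff}F$ and all $p\in U$. Otherwise it is *free after $F$*. The margin of a run at time $t\ge1$ is
$$m_t=\min\{|h(z_{t+1})|:h\text{ is free after }F_t\},\qquad \min\emptyset=\infty.$$

**Limit functions.** A *letter* is a pair $a=(s,F)$ with $F$ a nonempty face of $S(s)$. Put $\Psi_a=\pi_F\circ Z_s$. A run satisfies $\lambda_t=\Psi_{a_t}(\lambda_{t-1})$ with $a_t=(s_t,F_t)$. For any infinite word $w=(w_1,w_2,\dots)$ of letters, define
$$\lambda^w(p)=\lim_{j\to\infty}\Psi_{w_1}\circ\cdots\circ\Psi_{w_j}(0),\qquad f_{h,s,w}(p)=h\big(Z_s(\lambda^w(p))\big).$$
The *limit function* $f_{h,s,w}$ is the value of a test after the infinite past $w$.

### 3.1 Stability Analysis

The first lemma shows that only forced tests can vanish for all parameters. The next two show that free tests are rarely small.

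**Lemma 1.** *Limit functions are real analytic on $U$. Suppose $f_{h,s,w}\equiv0$, and let $F$ be the face of $w_1$. Then $h$ is forced after $F$, and $F$ is supported on at most two coordinates.*

*Proof.* See Appendix A.1.

**Lemma 2.** *For almost every $p_0\in U$ and every $\delta>0$, there are a neighborhood $V$ of $p_0$ and a constant $A_1$ with the following property. For each $\omega$ and $t$, the runs with $p\in V$ and $\lambda_0\in X$ produce at most $A_1e^{\delta t}$ sequences $(r_1,\dots,r_t)$.*

*Proof.* See Appendix A.2.

**Lemma 3.** *For almost every $p\in U$, there are $M<\infty$ and $\kappa\in(0,1)$ such that*
$$\mathbb P\big(m_t\le\rho^{t/2}\text{ for some }\lambda_0\in X\big)\le M\kappa^t\qquad(t\ge1).$$
*For the deterministic attacker, every $p$ in an open subset of $U$ of full measure has a time $t_0$ with $\inf_{\lambda_0}m_{t_0}>0$.*

*Proof.* See Appendix A.3.

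**Theorem 3.1 (Global stability).** *Fix $y,C,k,B$, the tie-breaking rule, and family (R) or (G). For Lebesgue-almost every $p\in U$, the following hold.*

**(i) Runs.** *For almost every $\omega$, the box $X$ splits into finitely many sets such that any two runs started in the same set face the same attacks and satisfy*
$$\|\lambda_t-\lambda'_t\|\le\rho^t\|\lambda_0-\lambda_0'\|\qquad(t\ge0).$$

**(ii) Laws.** *There are an integer $\ell\ge1$ and constants $M<\infty$, $\theta<1$ such that every $\lambda_0\in X$ has probability measures $\nu_0,\dots,\nu_{\ell-1}$ satisfying, in Wasserstein distance,*
$$W_1\big(\operatorname{Law}(\lambda_t),\nu_{t\bmod\ell}\big)\le M\theta^t.$$

**(iii) Averages.** *For every $\lambda_0$, almost surely, the empirical measure $\frac1T\sum_{t\le T}\delta_{\lambda_t}$ converges weakly and the averaged model coefficients $\frac1T\sum_{t\le T}Y_{s_t}\lambda_t$ converge. The limits belong to a finite list that does not depend on $\lambda_0$.*

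*For the deterministic attacker, the following hold on an open subset of $U$ of full measure.*

**(iv) Convergence.** *There are only finitely many periodic orbits, and those of period one are the equilibria. For some $M<\infty$, every run satisfies $\|\lambda_t-\hat\lambda_t\|\le M\rho^t$ for a periodic run $(\hat\lambda_t)$.*

**(v) Stability.** *There is $\delta>0$ with the following property. Let $(\hat\lambda_t)$ be a periodic run such that $\hat\lambda_0$ has at least three nonzero entries. If $\lambda_0\in X$ is within $\delta$ of $\hat\lambda_0$ and draws the same attack, then $\|\lambda_t-\hat\lambda_t\|\le\rho^t\|\lambda_0-\hat\lambda_0\|$ for all $t$.*

*Proof (sketch).* Two runs with the same first $t$ records are within $O(\rho^t)$ of each other. By Lemma 3, this is usually far below the margin, so their next records also agree. In the deterministic case, the pigeonhole principle then gives periodicity. In the randomized case, the Markov operator is quasi-compact on a space of functions adapted to the records. Appendix A.4 gives the full proof.

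In the setting of the original theorem, no parameters need to be excluded.

**Proposition 1.** *Let the attacker be deterministic, $K\succeq0$ and $0<\eta<2/\|K\|$. Let $\hat\lambda$ be an equilibrium whose $k$th and $(k+1)$th largest entries differ by $g>0$. If $\|\lambda_0-\hat\lambda\|<g/\sqrt2$, then $\|\lambda_t-\hat\lambda\|\le\rho^t\|\lambda_0-\hat\lambda\|$. The equilibrium is asymptotically stable if and only if it is the unique solution of the SVM dual for its own attacked labels. This always holds when $K\succ0$.*

*Proof.* See Appendix A.5.

### 3.2 Complexity of the Limit

The list of limits in Theorem 3.1 can be complicated even for diagonally dominant kernels.

**Theorem 3.2.** *For each $m\ge3$, each of the following occurs with a deterministic attacker, $n=4m$, $\rho<1$ and a strictly diagonally dominant RBF Gram matrix.*

- **(a)** *The run from $0$ converges to an orbit of period $2^{m-1}$.*
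- **(b)** *There are at least $2^{m-1}$ asymptotically stable equilibria.*
- **(c)** *The run from $0$ converges to an equilibrium, but the attack first changes $2^{m-2}$ times.*

*Each behavior persists under small perturbations of the points, $\gamma$ and $\eta$. For rational $K$ and $\eta$ in this class, deciding whether the run from $0$ converges is PSPACE-hard.*

*Proof.* See Appendix A.6.

### 3.3 Related Work

**Adversarial training and decision-dependent learning.** To our knowledge, Bal et al. (2025) give the only earlier analysis of (1). Balcan et al. (2023) show that adversarial training against feature perturbations can fail to converge. Wang et al. (2025) analyze projected gradient descent with moving constraints under Lipschitz sensitivity, which a ranking attacker violates. Farina and Perdomo (2026) allow discontinuous responses on a fixed feasible set and prove that mixtures of iterates are performatively stable. That guarantee does not describe the limits of the iterates.

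**Piecewise contractions.** An attractor that avoids the discontinuities consists of finitely many periodic orbits (Catsigeras et al., 2016). Typical periodicity is known in several settings (Bruin and Deane, 2009; Nogueira et al., 2018; Jain and Liverani, 2024). The closest work is Gaivão and Pires (2024), who give criteria for families of locally bi-Lipschitz piecewise contractions. We borrow from this literature the strategy of counting itineraries and then excluding a small set of parameters. Its theorems do not apply directly, because the maps $G_s$ are not injective and the attractor can lie on a discontinuity for every parameter (Section 4).

**Other tools.** Our spectral argument follows the Doeblin–Fortet method in the form of Hennion (1993). Barrientos and Malicet (2024) obtain related conclusions for continuous random maps. Simulating space-bounded machines by threshold networks is classical (Orponen, 1996); the new step in Theorem 3.2 is the embedding into FLORAL.

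## 4 Examples

Two examples explain the form of Theorem 3.1.

**Ties can persist for all hyperparameters.** Take any RBF kernel, a deterministic attacker and $C\le1/n$. Choose labels with $y_k\ne y_{k+1}$ such that flipping the first $k$ gives $s^\top\mathbf 1=0$. One instance is $y=(1,-1,1,1)$ with $k=1$.

Then $Z_s(C\mathbf 1)\ge C\mathbf 1$ entrywise and $C\mathbf 1\in S(s)$, so $C\mathbf 1$ is an equilibrium for every $(\gamma,\eta)$. Lowering its $k$th entry by any amount produces an attack $s'$ with $|s'^\top\mathbf 1|=4$. The next iterate is then at distance at least $4C/\sqrt n$ from $C\mathbf 1$. Thus the same-attack condition in (v) is necessary.

**The randomized attacker prevents convergence to a tie-free point.** Let $k<B$. Some candidate set $T$ of size $B$ occurs infinitely often. By the conditional Borel–Cantelli lemma, each of its $k$-subsets is almost surely flipped infinitely often.

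If $\lambda_t\to\hat\lambda$, the constraints $s_t^\top\lambda_t=0$ give $\sum_{i\in I}y_i\hat\lambda_i=\frac12y^\top\hat\lambda$ for every $k$-subset $I\subset T$. Hence $y_i\hat\lambda_i$ is constant on $T$, and the $B$ largest entries of $\hat\lambda$ coincide. Almost surely, then, the randomized algorithm does not converge to any equilibrium covered by the proof of Bal et al. (2025).

**Limitations.** Apart from $\rho$, the constants in Theorem 3.1 are not explicit. The exceptional null set is not identified, so the theorem does not certify a particular parameter value. We treat constant step sizes and exact projections, and make no claim about test accuracy.

## 5 Conclusion

For almost all hyperparameters, FLORAL has finitely many long-run behaviors, approached exponentially fast from every initialization. These behaviors need not be equilibria, and predicting convergence to an equilibrium is PSPACE-hard. Explicit bounds on the transient and the accuracy of the limiting averaged model remain open.

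# Appendix

## A Theoretical Analysis Proofs

### A.1 Proof of Lemma 1

**Analyticity.** Write $\Psi_a(\lambda)=L_a\lambda+c_a$. Here $c_a=\pi_F(\eta\mathbf 1)$, and $L_a$ is linear in $E$ with $\|L_a\|\le\|E\|$. Then
$$\lambda^w=c_{w_1}+L_{w_1}c_{w_2}+L_{w_1}L_{w_2}c_{w_3}+\cdots.\tag{2}$$
For complex $(E,\eta)$ with $\|E\|<1$, this series converges locally uniformly, and uniformly in $w$. Hence the limit functions are analytic. By Cauchy's estimates, they and all their derivatives are jointly continuous in $(w,p)$, where words carry the product topology.

Now suppose $f=f_{h,s,w}\equiv0$. Write $h(z)=u^\top z+\beta$ with $u\ne0$, and $w_1=(s',F)$. If $F=\{0\}$, then $h(\eta\mathbf 1)\equiv0$, so $h$ is forced after $F$.

Assume $F\ne\{0\}$. Then $c=\pi_F(\eta\mathbf 1)$ is nonzero. Otherwise $\mathbf 1$ would be orthogonal to $F$, which contains a nonzero nonnegative vector. For fixed $\eta$, (2) gives
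$$f=h(\eta\mathbf 1)+(Y_su)^\top E\,(Y_sc)+(\text{terms of degree at least 2 in }E).\tag{3}$$

**Family (G).** Here $E$ ranges over a neighborhood of $0$ among symmetric matrices, so the linear term of (3) vanishes identically. But with $\tilde u=Y_su$ and $\tilde c=Y_sc$, that term is positive at $E=\tilde u\tilde c^\top+\tilde c\tilde u^\top$. This is a contradiction.

**Family (R).** For large $\gamma$, the point $(\gamma,1)$ lies in $U$. There $E_{ii}=0$ and $E_{ij}=-e^{-\gamma d_{ij}}$. As a power series in the off-diagonal entries, (3) converges absolutely when all $|E_{ij}|<1/n$.

Thus $f(\gamma,1)$ is an absolutely convergent sum of exponentials, with exponents in the discrete set of nonnegative integer combinations of the $d_{ij}$. After equal exponents are grouped, all coefficients vanish, since the first nonzero one would dominate as $\gamma\to\infty$. By general position, the exponent $d_{ij}$ arises only from the monomial $E_{ij}$. Therefore, with $c=\pi_F(\mathbf 1)$,
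$$h(\mathbf 1)=0,\qquad u_ic_j+u_jc_i=0\quad(i\ne j).\tag{4}$$

By (4), $u$ vanishes outside the support of $c$, and on that support the ratios $u_i/c_i$ are pairwise opposite. Three such ratios would all be zero, giving $u=0$. Since $s'^\top c=0$, the support has at least two elements. So it is a pair $\{i,j\}$.

Take $\lambda$ in the relative interior of $F$. For some real $\mu$, the projection $c$ satisfies
$$c_l=\lambda_l\ \text{ if }\lambda_l\in\{0,C\},\qquad c_l=1-\mu s'_l\ \text{ if }0<\lambda_l<C.$$
In particular $\lambda_i,\lambda_j>0$.

Suppose $N=\operatorname{supp}\lambda\setminus\{i,j\}$ is nonempty. Each $l\in N$ has $c_l=0$, so $0<\lambda_l<C$ and $s'_l=\mu\in\{\pm1\}$. All entries of $c$ then lie in $\{0,2,C\}$, so $s'^\top c=0$ forces $s'_i=-s'_j$. Say $s'_i=\mu$. Since $c_i\neq0$, we must have $\lambda_i=C$. Now $s'^\top\lambda=0$ gives $\lambda_j=C+\sum_{l\in N}\lambda_l>C$, which is impossible.

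Hence $\operatorname{supp}\lambda=\{i,j\}$ and $\operatorname{aff}F\subseteq\mathbb R(e_i+e_j)$. Thus $c_i=c_j$, and (4) shows that $h$ is a multiple of $z_i-z_j$. For any labels $\tilde s$, any real $b$ and any $p$, entries $i$ and $j$ of $Z_{\tilde s}(b(e_i+e_j))$ both equal $b(1-\eta+\tilde s_i\tilde s_jE_{ij})+\eta$. So $h$ is forced after $F$. ∎

### A.2 Proof of Lemma 2

Let $\mathcal F$ be the family of functions $f_{h,s,w}$ with $h$ free after the face of $w_1$. Its index set is compact. By Lemma 1 and the connectedness of $U$, no member of $\mathcal F$ vanishes on a nonempty open set.

We work in a closed ball $V_0\subset U$ around $p_0$ and choose $\bar\rho\in(0,1)$ with $\rho\le\bar\rho$ on $V_0$. By (2), there is a constant $A$ such that all limit functions are $A$-Lipschitz on $V_0$ and every run with $p\in V_0$ satisfies
$$|h(z_{t+1})-f_{h,s_{t+1},w}(p)|\le A\bar\rho^{\,t}\quad\text{whenever $w$ begins with }(a_t,\dots,a_1).\tag{5}$$

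**Step 1: finitely many exact zeros.** For arbitrary letters, write
$$h\big(Z_s\Psi_{a_t}\cdots\Psi_{a_1}x\big)=\alpha(p)^\top x+\beta(p).$$
There are countably many such rows $(\alpha^\top,\beta)$, all analytic in $p$. Call $p_0$ *generic* if every minor formed from these rows is either identically zero or nonzero at $p_0$. Zero sets of nonzero analytic functions are null, so almost every $p_0$ is generic. Fix such a point.

Take $x\in X$ and any sequence of letters $a_t=(s_t,F_t)$, not necessarily from a run. Call $t$ a *hit* if, at $p_0$, some test free after $F_t$ vanishes at $Z_{s_{t+1}}\Psi_{a_t}\cdots\Psi_{a_1}x$. We claim there are finitely many hits.

Otherwise, hits $t_1<t_2<\cdots$ give an infinite linear system
$$\alpha_j(p)^\top x+\beta_j(p)=0\qquad(j\ge1)$$
that is solvable at $p_0$. Its coefficient matrix and augmented matrix have the same rank $r$ there. By genericity, the augmented matrix has rank at most $r$ for every $p$. The coefficient matrix has rank at least $r$ near $p_0$. So the system has a solution $x(p)$ for every $p$ near $p_0$. Since $\|\alpha_j(p)\|=O(\bar\rho^{\,t_j})$, it follows that $\beta_j(p)\to0$ for these $p$.

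Pass to a subsequence along which the test $h$ and the labels $s=s_{t_j+1}$ are constant and the words $(a_{t_j},\dots,a_1)$ converge letter by letter to some $w$. Then $\beta_j\to f_{h,s,w}\in\mathcal F$. This function vanishes near $p_0$, a contradiction.

**Step 2: small margins are sparse.** Fix $q\ge1$. By Step 1, each pair $(x,(a_t))$ has a length $L\ge1$ with at most $L/q$ hits among $1,\dots,L$. By continuity, there are $\varepsilon>0$ and a neighborhood of $(x,(a_t),p_0)$ on which at most $L/q$ of these times have a free test of absolute value at most $\varepsilon$.

The space of pairs $(x,(a_t))$ is compact. A finite subcover gives a common $\varepsilon$, a common neighborhood $V\subset V_0$ of $p_0$, and a bound $T$ on the lengths. Any run with $p\in V$ can be cut into consecutive blocks of this kind, by restarting at the end of each block. Hence
$$\#\{1\le j\le t:m_j\le\varepsilon\}\le(t+T)/q.\tag{6}$$

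**Step 3: counting.** Let $R$ be the number of possible records, and choose $q$ with $R^{1/q}\le e^\delta$. Shrink $V$ and choose $t_*\ge1$ so that $A\operatorname{diam}V+2A\bar\rho^{\,t_*}\le\varepsilon$.

For fixed $\omega$, the record sequences form a tree. All runs through a node of depth $t\ge t_*$ share $a_1,\dots,a_t$ and $s_{t+1}$. By (5), their values of any test at $z_{t+1}$ differ by at most $\varepsilon$. If the node has more than one child, some test takes different signs on these runs, and this test must be free. Then $m_t\le\varepsilon$ for every run through the node.

By (6), each path of length $t$ contains at most $b=t_*+(t+T)/q$ branching nodes. Each node has at most $R$ children. Induction on the depth then gives at most $R^b\le A_1e^{\delta t}$ nodes of depth $t$. ∎

### A.3 Proof of Lemma 3

We use the following sublevel estimate (Carbery et al., 1999). If $j\ge1$ and a smooth real function satisfies $|g^{(j)}|\ge c>0$ on an interval, then $\{|g|\le\varepsilon\}$ has length at most $c_j(\varepsilon/c)^{1/j}$, where $c_j$ depends only on $j$.

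Fix a generic $p_0$. Each $f\in\mathcal F$ has a nonzero directional derivative $\partial_v^jf(p_0)$ of some order $j\ge0$. The same derivative is bounded away from zero for nearby words and parameters. If $j\ge1$, apply the estimate on chords of a small ball parallel to $v$ and integrate. If $j=0$, small sublevel sets are empty. By compactness of the index set, there are a ball $V_1\subset V_0$ around $p_0$ and constants $A_2,\sigma>0$ with
$$\operatorname{Leb}\{p\in V_1:|f(p)|\le\varepsilon\}\le A_2\varepsilon^\sigma\qquad(f\in\mathcal F,\ \varepsilon>0).\tag{7}$$

Choose $\delta>0$ with $\kappa^2:=e^\delta\bar\rho^{\,\sigma/2}<1$. Take an open neighborhood $V\subset V_1$ from Lemma 2.

Fix $\omega$. For each record sequence of length $t$ counted in Lemma 2, choose one word $w$ beginning with $(a_t,\dots,a_1)$. Let $N_t(\omega)$ be the union, over these sequences and all tests $h$ free after $F_t$, of the sets
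$$\{p\in V:|f_{h,s_{t+1},w}(p)|\le(A+1)\bar\rho^{\,t/2}\}.$$
This set is closed in $V$ and depends only on $\omega_1,\dots,\omega_{t+1}$. By (7) and Lemma 2, its measure is $O(\kappa^{2t})$, uniformly in $\omega$. By (5), if $p\in V\setminus N_t(\omega)$, then $m_t>\bar\rho^{\,t/2}$ for every $\lambda_0$. Finally,
$$\int_V\sum_{t\ge1}\kappa^{-t}\,\mathbb P\big(p\in N_t(\omega)\big)\,dp<\infty.$$
The integrand is therefore finite almost everywhere, which proves the first claim on $V$.

For the deterministic attacker, $\bigcup_t(V\setminus N_t)$ is open and has full measure in $V$, which proves the second claim on $V$. Countably many such neighborhoods cover all generic points. ∎

### A.4 Proof of Theorem 3.1

Fix $p$ as in Lemma 3, discarding the single parameter with $\rho=0$ if it is present. Let $H$ be a common Lipschitz constant of the tests, and put $D=\operatorname{diam}X$.

**Part (i).** Given $\omega$, let $\lambda_t^x$ denote the run from $x$. Write $x\sim_tx'$ if the runs from $x$ and $x'$ share their first $t$ records. Let $\mathcal D_t$ be the event that the relations $\sim_t$ and $\sim_{t+1}$ differ.

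If $x\sim_tx'$ with $t\ge1$, the two runs share $F_t$ and $s_{t+1}$. Forced tests vanish on both, and the other tests differ by at most $HD\rho^t$ at $z_{t+1}$. For large $t$, this is less than $\rho^{t/2}$. After enlarging $M$ and $\kappa<1$, Lemma 3 gives
$$\mathbb P(\mathcal D_t)\le M\kappa^t\quad(t\ge0),\qquad \kappa\ge\rho.\tag{8}$$
By the Borel–Cantelli lemma, the finite partitions defined by $\sim_t$ almost surely stabilize. Runs in one class of the final partition apply the same $\rho$-Lipschitz maps in every round.

**Quasi-compactness.** For bounded Borel $g:X\to\mathbb C$, define
$$v_t(g)=\mathbb E\sup_{x\sim_tx'}|g(\lambda_t^x)-g(\lambda_t^{x'})|,\qquad [g]=\sup_{t\ge0}\kappa^{-t}v_t(g).$$
The expectation is a finite sum, and each $v_t$ is continuous in the supremum norm. Hence the functions with $[g]<\infty$ form a Banach space $\mathcal B$ with norm $\|g\|_\infty+[g]$. This space is closed under products. It contains the Lipschitz functions, with $[g]\le D\operatorname{Lip}(g)$.

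Let $Pg(x)=\mathbb E\,g(\lambda_1^x)$. Conditioning on $\omega_1,\dots,\omega_t$ gives
$$v_t(Pg)\le v_{t+1}(g)+2\|g\|_\infty\mathbb P(\mathcal D_t).$$
By (8), $[Pg]\le\kappa[g]+2M\|g\|_\infty$. Iterating,
$$[P^tg]\le\kappa^t[g]+\frac{2M}{1-\kappa}\|g\|_\infty.\tag{9}$$
In particular, the powers of $P$ are uniformly bounded on $\mathcal B$.

For each $(\omega_1,\dots,\omega_t)$, choose a representative of each $\sim_t$-class. Replacing $x$ by its representative in $\mathbb E\,g(\lambda_t^x)$ defines a finite-rank operator $R_t$. It satisfies $\|R_tg\|_\infty\le\|g\|_\infty$ and $\|P^tg-R_tg\|_\infty\le\kappa^t[g]$.

So the unit ball of $\mathcal B$ splits into finitely many sets on which $\|P^t(g-g')\|_\infty\le3\kappa^t$. Applying (9) to $P^t(g-g')$ shows that the images of these sets under $P^{2t}$ have diameter $O(\kappa^t)$ in $\mathcal B$.

Nussbaum's (1970) formula states that the essential spectral radius equals $\lim_t\gamma_t^{1/t}$, where $\gamma_t$ is the infimum of radii for which finitely many balls cover the image of the unit ball under $P^t$. This limit is at most $\sqrt\kappa<1$. Spectral points of larger modulus are isolated eigenvalues of finite algebraic multiplicity. Bounded powers exclude eigenvalues outside the unit disc and nontrivial Jordan blocks on its boundary. Thus, in operator norm,
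$$P^t=\sum_{\zeta\in\Lambda}\zeta^t\Pi_\zeta+O(\theta^t),\tag{10}$$
where $\theta<1$, the set $\Lambda$ is a finite subset of the unit circle, and the spectral projections $\Pi_\zeta$ have finite rank.

**Part (ii).** Let $\zeta\in\Lambda$, and take $g$ and $x$ with $Pg=\zeta g$ and $g(x)\ne0$. From any starting point, the bounded martingale $\zeta^{-t}g(\lambda_t)$ has a limit $\xi$. Moreover $\mathbb E_x\xi=g(x)\ne0$.

For $j\ge1$, the functions $\zeta^{-jt}P^t(g^j)$ converge pointwise to $g_j(x')=\mathbb E_{x'}\xi^j$. By the Markov property,
$$\zeta^{-jt}g_j(\lambda_t)=\mathbb E_x[\xi^j\mid\omega_1,\dots,\omega_t]\longrightarrow\xi^j,$$
so $g_j\not\equiv0$. If $\zeta^j\notin\Lambda$, then (10) would make the Cesàro means of $\zeta^{-jt}P^t(g^j)$ tend to zero. Hence $\zeta^j\in\Lambda$ for all $j$, and $\zeta$ is a root of unity.

Choose $\ell$ with $\zeta^\ell=1$ for all $\zeta\in\Lambda$. Then $\|P^{t+\ell}-P^t\|=O(\theta^t)$. A 1-Lipschitz function vanishing at $0$ has norm at most $2D$ in $\mathcal B$. Kantorovich duality therefore gives
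$$W_1\big(\operatorname{Law}(\lambda_{t+\ell}),\operatorname{Law}(\lambda_t)\big)=O(\theta^t),$$
uniformly in $\lambda_0$. Completeness of $W_1$ on the probability measures on $X$ proves (ii).

**Part (iii).** The space $\mathcal N=\ker(I-P)$ is finite-dimensional. By martingale convergence, $\chi(\phi)=\lim_t\phi(\lambda_t)$ almost surely defines a linear functional on $\mathcal N$, with $\chi(1)=1$.

By (10), each $g\in\mathcal B$ can be written as $\Pi_1g+(I-P)\tilde g$ with $\tilde g\in\mathcal B$. Up to a bounded term, the sums of $(\tilde g-P\tilde g)(\lambda_t)$ form a martingale with bounded increments. Hence, almost surely,
$$\frac1T\sum_{t\le T}g(\lambda_t)\longrightarrow\chi(\Pi_1g).\tag{11}$$

Applying (11) to products of basis elements of $\mathcal N$ gives $\chi(\Pi_1(\phi\phi'))=\chi(\phi)\chi(\phi')$. Since $\chi\ne0$, the number $\chi(\phi)$ is an eigenvalue of the fixed linear map $\phi'\mapsto\Pi_1(\phi\phi')$ on $\mathcal N$. So $\chi$ lies in a finite set that does not depend on $\lambda_0$. Applying (11) to a countable dense family of Lipschitz functions proves the claim for empirical measures.

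For the coefficients, put $g_i(x)=\mathbb E_x[s_{1,i}\lambda_{1,i}]$. Then $v_t(g_i)\le D\rho^{t+1}+2C\,\mathbb P(\mathcal D_t)$, so $g_i\in\mathcal B$. The terms $s_{t+1,i}\lambda_{t+1,i}-g_i(\lambda_t)$ are bounded martingale differences, and (11) completes the proof.

**Parts (iv) and (v).** Lemma 3 gives $t_0$ and $\mu>0$ with $m_{t_0}\ge\mu$ for every run. Restarting a run shows that $m_t\ge\mu$ for all $t\ge t_0$. We use the following observation.

$(*)$ *Let $t\ge t_0$. Suppose $\lambda'\in X$ draws the same attack as $\lambda_t$ and $\|\lambda'-\lambda_t\|<\mu/H$. Suppose also that $\lambda'\in F_t$ or that no test is forced after $F_t$. Then the runs from $\lambda_t$ and $\lambda'$ have the same records forever, and their distance contracts by the factor $\rho$ in each round.*

Indeed, in the next round the free tests have equal signs and the forced tests vanish on both runs. The next iterates thus share their face and ordering, so the hypotheses hold again.

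Split $X$ into finitely many boxes of diameter less than $\mu/H$. Let $N$ be the number of pairs consisting of a record and a box. Every run has times $t_0\le t'<t''\le t_0+N$ with the same pair. By $(*)$, its records are periodic from time $t'$ on, with period $\ell=t''-t'\le N$.

The composition of the maps $G_{s_t}$ over one period is a contraction of $X$. Its fixed point generates a periodic sequence $(\hat\lambda_t)$ with $\|\lambda_t-\hat\lambda_t\|\le D\rho^{t-t'}$. This gives the rate in (iv) with $M=D\rho^{-t_0-N}$. Only finitely many such sequences arise, because each is determined up to a shift by at most $N$ label vectors.

It remains to check that $(\hat\lambda_t)$ is a run. For $t\ge t'$, the points $z_{t+1+j\ell}$ converge to $Z_{s_{t+1}}(\hat\lambda_t)$ as $j\to\infty$. Along this sequence, each test has constant sign and is either zero or at least $\mu$ in absolute value. The limit therefore has the same signs. So $\hat\lambda_{t+1}$ has the ordering of $\lambda_{t+1}$ and draws the same attack. Every periodic orbit is its own limit, so it belongs to the finite list. This proves (iv).

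For (v), the point $\hat\lambda_0$ recurs at some time $t\ge t_0$. A test forced after $F_t$ would have an identically zero limit function. Lemma 1 rules this out, since $\hat\lambda_0$ has at least three nonzero entries. Now apply $(*)$ with $\delta=\mu/H$. ∎

### A.5 Proof of Proposition 1

On the open ball of radius $g/\sqrt2$ around $\hat\lambda$, each difference $\lambda_i-\lambda_j$ changes by less than $g$. The attack is therefore a constant $\hat s$ on this ball. The map $G_{\hat s}$ fixes $\hat\lambda$ and is $\rho$-Lipschitz with $\rho\le1$, so the estimate follows by induction.

Inside the ball, FLORAL is ordinary projected gradient descent. For a convex objective with $L$-Lipschitz gradient on a compact convex set, this method converges to a minimizer when $0<\eta<2/L$ (Bauschke and Combettes, 2017). Thus uniqueness implies asymptotic stability. Without uniqueness, convexity gives other minimizers arbitrarily close to $\hat\lambda$, and these are fixed points. ∎

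### A.6 Proof of Theorem 3.2

**Networks.** Let $J\in\mathbb Z^{m\times m}$ have odd row sums, so that $(J\xi)_a\ne0$ for all $\xi\in\{\pm1\}^m$. Consider the update
$$\xi'_a=-\xi_a\operatorname{sign}(J\xi)_a,$$
in which bit $a$ toggles exactly when $(J\xi)_a>0$.

Taking $-e_1$ as the first row keeps $\xi_1=1$. Any integer threshold condition $u^\top\xi\ge u_0$ is then expressed by the row $2u-(2u_0-1)e_1$. This covers conjunctions and disjunctions of literals, as well as the disjunction of one literal with a conjunction, all with weights polynomial in $m$.

**Embedding.** Index the points by $(a,c,\sigma)\in[m]\times\{\pm1\}^2$. Set $y_{a,c,\sigma}=c$, $k=B=2m$ and $C=2$. Encode $\xi$ by the labels $s(\xi)_{a,c,\sigma}=\sigma\xi_a$. These labels sum to zero and differ from $y$ in exactly $k$ places.

Define a symmetric matrix with zero diagonal by
$$W_{(a,c,\sigma),(a',c',\sigma')}=\begin{cases}cJ_{aa'}\sigma'+c'J_{a'a}\sigma,&c\ne c',\\0,&c=c'.\end{cases}$$
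For $s=s(\xi)$, we have $(Ws)_{a,c,\sigma}=2c(J\xi)_a$. Hence $v=Y_sWs$ satisfies
$$v_{a,c,\sigma}=2c\sigma\xi_a(J\xi)_a,\qquad s^\top v=0.$$
Every entry of $v$ has absolute value at least 2, and exactly $k$ entries are positive. Flipping $y$ at the positive entries produces $s(\xi')$.

Put
$$L=1+\sum_{i,j}|W_{ij}|,\qquad b=\frac1{2n},\qquad \varepsilon=\frac1{8n^2L^2},\qquad \eta=\frac1{1-b},$$
$$K=(1-b)I+b\mathbf 1\mathbf 1^\top-\varepsilon W.$$
Then $K$ has unit diagonal and is strictly diagonally dominant. Also $1<\eta\le8/7$ and $\rho\le\eta(\frac12+\varepsilon L)<1$.

For $i\neq j$, write $d_{ij}=-\log K_{ij}=\log(2n)+\Delta_{ij}$, and set $d_{ii}=\Delta_{ii}=0$. Then $|\Delta_{ij}|\le4n\varepsilon L$, so $\|\Delta\|\le\frac12$. Thus $(d_{ij})$ is negative definite on $\mathbf 1^\perp$, which is the classical criterion for being a matrix of squared Euclidean distances. So $K$ is an RBF Gram matrix with $\gamma=1$.

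Suppose $\lambda=\eta\mathbf 1+e$, with $\|e\|\le1/(2L)$, draws the attack $s=s(\xi)$. Then
$$Z_s(\lambda)=\eta\mathbf 1+\eta^2\varepsilon v+\eta\varepsilon Y_sWY_se-\eta b(s^\top\lambda)s.$$
Its projection onto $s^\perp$ is $\eta\mathbf 1+e'$, where $\|e'-\eta^2\varepsilon v\|\le\eta\varepsilon/2$. Since $\|v\|\le L$, we get $\|e'\|\le2\varepsilon L\le1/(4L)$. This point lies in $X$, so it is the next iterate. The entries of $e'$ have the signs of $v$ and absolute value at least $\varepsilon$. The next attack is therefore $s(\xi')$, and the argument repeats.

Order the points so that flipping the first $k$ encodes the desired initial state. From $\lambda_0=0$ we get $\lambda_1=\eta\mathbf 1$ and $s_2=s_1$, after which FLORAL simulates the network. The invariance and sign estimates have uniform slack, so the simulation survives small perturbations of $K$ and $\eta$.

If the attacks are eventually periodic, contraction gives convergence to a periodic sequence. This sequence is an orbit of the same period, because the gap at rank $k$ stays bounded away from zero. For the same reason, the iterates converge if and only if the network reaches a fixed point.

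**Parts (a)–(c).** Call a bit *on* if it equals $1$.

For (a), let each bit $a\ge2$ toggle when bits $2,\dots,a-1$ are all on. This is a binary counter of period $2^{m-1}$.

For (b), let no bit toggle. Each state with $\xi_1=1$ is drawn by a suitable small $e$, and so gives a distinct equilibrium. These are asymptotically stable by Proposition 1.

For (c), add to every toggle condition of the counter the requirement that bit $m$ is off. Start with bits $2,\dots,m$ off. The counter stops after $2^{m-2}$ steps.

**Hardness.** Acceptance by deterministic linear bounded automata is PSPACE-complete (Garey and Johnson, 1979). By making rejecting computations loop, we may instead ask whether the machine halts.

Use one bit for each pair of tape cell and symbol, and one for each pair of head position and state. Add a *flag* for each triple of head position, nonhalting state and scanned symbol. The toggle rules are as follows.

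- A flag toggles if it is on, or if all other flags are off and the two configuration bits that enable it are on.
- A configuration bit toggles if some flag whose transition changes that bit is on.

These are threshold conditions of the allowed kinds. Starting with all flags off, two network steps perform one machine step. The network reaches a fixed point exactly when the machine halts. Since $K$ and $\eta$ are rational and computable in polynomial time, deciding convergence is PSPACE-hard. ∎
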